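# Optimal e-values for repeated observations against a composite alternative, and the price of betting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to $o(1)$, the optimal relative growth rate in the worst case (REGROW) for $n$ i.i.d. observations and a regular parametric alternative. The null is only required to contain the reverse information projections of the alternative. It need not be dominated, and bounded mean testing is the leading example. This extends the Clarke–Barron theorem from simple to composite nulls. The answer depends on the eigenvalues $\gamma_j\in[0,1]$ of one matrix. To first order, the minimax regret is $\frac12\log n$ times $\sum_j\lceil\gamma_j\rceil$ for mixtures of constant bets, $\sum_j\gamma_j$ for arbitrary betting strategies, and $\sum_j\lfloor\gamma_j\rfloor$ for general e-variables. In particular, the regret for a bounded mean can stay bounded while every coin-betting strategy has regret of order $\log n$. For linear constraints we also determine the regret up to an additive constant without any smoothness.

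Keywords: *e-variable; REGROW; composite null; coin-betting; Jeffreys prior; minimax regret.*

## 1 Introduction

An e-variable for a null hypothesis $\mathcal P$ is a non-negative statistic whose mean is at most one under every member of $\mathcal P$. Its quality under an alternative $Q$ is usually measured by its expected logarithm. For a single $Q$ the best choice is the likelihood ratio between $Q$ and its reverse information projection (Grünwald et al., 2024; Larsson et al., 2025).

For a composite alternative $\mathcal Q$, the REGROW criterion of Grünwald et al. (2024) minimises the largest loss, or *regret*, relative to an oracle who knows $Q$. Arnold and Clerico (2026) solved this problem for one observation of a bounded variable, where the null fixes the mean and has no dominating measure. They asked what happens for several rounds and for general linear constraints, and suggested Jeffreys-type mixtures of coin-betting strategies as candidates.

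There are good reasons for this suggestion. For a simple null, the regret is the minimax redundancy of $\mathcal Q$. For a regular $k$-parameter family with Fisher information $I_\theta$ it equals
$$\frac k2\log\frac n{2\pi e}+\log\int\sqrt{\det I_\theta}\,d\theta+o(1),$$
and Jeffreys' prior is asymptotically least favourable (Clarke and Barron, 1994). For a bounded mean, mixtures of constant bets have regret at most $\frac12\log n+O(1)$ (Cover and Ordentlich, 1996; Orabona and Jun, 2024). Moreover, betting strategies dominate all e-processes when the null constrains *conditional* means (Clerico, 2025, 2026). For general composite nulls, the available results give first-order optimality (Waudby-Smith et al., 2025; Ram and Ramdas, 2026) or a dual representation (Ram et al., 2026), but not the size of the regret.

**Main contribution.** We find the $n$-round REGROW value for i.i.d. data up to $o(1)$, together with e-variables attaining it, for a regular parametric alternative and any null that contains its projections. Regret is paid only for distinguishing alternatives that have the *same projection*. If the projection identifies the alternative, the regret converges to an explicit constant.

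We also find the leading term of the minimax regret among betting strategies and among mixtures. The three answers are in general different, already for a bounded mean. A second theorem removes smoothness and expresses the regret through a packing number.

Our e-variable mixes constant bets with a weight that depends on the whole sample. We prove its validity by tilting the unknown null distribution by each bet, and showing that few bets are consistent with the tilt they produce.

The closest earlier work is Hao and Grünwald (2024). For exponential families with a common sufficient statistic, they compare conditional, sequential and other e-variables and find logarithmic gaps between them. Our construction can be viewed as a substitute for their conditioning when the null has no useful sufficient statistic. Non-integer coefficients of $\frac12\log n$ are known for plug-in codes (Grünwald and de Rooij, 2005); here they are shown to be unavoidable for every betting strategy. Ramdas et al. (2022) showed that betting is powerless for testing exchangeability. In our setting betting is exactly optimal against each single alternative, and the gap comes only from not knowing which one holds.

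**Notation and definitions.** The sample space $\mathcal X$ is any measurable space, $\mathcal P$ is a set of probability measures on it, and $\mathcal E(\mathcal P)$ is the set of its e-variables. We write $f\cdot P$ for the measure with $P$-density $f$, and $f^{\otimes n}=\prod_{t\le n}f(X_t)$. The empirical measure is $\hat P_n$. Densities are taken with respect to a probability measure $\nu$, which need not dominate $\mathcal P$, and $\|\cdot\|$ is the norm of $L^2(\nu)$. Positive constants $c,C$ depend only on the model and may change from line to line.

## 2 Preliminaries

Throughout, we assume that each $Q\in\mathcal Q$ factorises as
$$Q=E_Q\cdot P_Q,\qquad E_Q\in\mathcal E(\mathcal P),\quad P_Q\in\mathcal P.\tag{1}$$
Recall Gibbs' inequality:
$$\mathbb E_Q[\log e]\le \mathrm{KL}(Q\|P)\qquad\text{whenever } e\ge0 \text{ and }\mathbb E_P[e]\le1.\tag{2}$$
It shows that $E_Q$ is the growth-rate optimal e-variable, $P_Q$ is the reverse information projection, and $\mathrm{GRO}(Q)=\mathbb E_Q[\log E_Q]$. For the null $\{P:\mathbb E_P[X]=\mu_0\}$ on a bounded interval, $E_Q(x)=1+\alpha(x-\mu_0)$, and (1) holds whenever the optimal bet $\alpha$ is interior.

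We compare three nested classes of functions of $n$ observations.

- $\mathcal E_n^{\rm mix}$ consists of the mixtures $\int e_\omega^{\otimes n}\,\Pi(d\omega)$, where $(e_\omega)$ is a jointly measurable family in $\mathcal E(\mathcal P)$ and $\Pi$ is a probability measure.
- $\mathcal E_n^{\rm bet}$ consists of the products $\prod_{t\le n} e_t(X_t)$, where $e_t\in\mathcal E(\mathcal P)$ is chosen measurably from $X_1,\dots,X_{t-1}$.
- $\mathcal E_n^{\rm iid}$ consists of all e-variables for $\{P^n:P\in\mathcal P\}$.

Each class contains $E_Q^{\otimes n}$, which by (2) is optimal against $Q^n$. The oracle is therefore the same in all three, and we set
$$R_n^{\bullet}=\inf_{E\in\mathcal E_n^\bullet}\ \sup_{Q\in\mathcal Q}\ \big\{n\,\mathrm{GRO}(Q)-\mathbb E_{Q^n}[\log E]\big\}.$$
Then $R_n^{\rm iid}\le R_n^{\rm bet}\le R_n^{\rm mix}$, and $-R_n^{\rm iid}$ is the REGROW value.

**Example 1 (The average of two coins).** Let $\mathcal P$ be all laws on $[-1,1]$ with mean zero. Under $Q_\theta$, the observation is the average of two independent signs with mean $\theta\in[\theta_1,\theta_2]\subset(0,1)$, where $\theta_1<\theta_2$. Then (1) holds with
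$$E_\theta(x)=1+\frac{2\theta}{1+\theta^2}\,x,\qquad P_\theta(\{0\})=\frac{1-\theta^2}2,\qquad P_\theta(\{1\})=P_\theta(\{-1\})=\frac{1+\theta^2}4 .$$
Theorem 1 will give
$$R_n^{\rm mix}\sim\frac12\log n,\qquad R_n^{\rm bet}\sim\frac{1-\theta_1^2}{1+\theta_1^2}\cdot\frac12\log n,\qquad R_n^{\rm iid}\to\frac12\log\frac{1+\theta_1^2}{2\theta_1^2}.$$
For $\theta_1=1/2$ these are $0.5\log n$, $0.3\log n$ and about $0.46$.

The reason for the gap is that the number of zeros reveals $\theta$ to within $n^{-1/2}$ but carries no evidence against the null. An e-variable may count the zeros in the whole sample before choosing its stake. A bettor sees only the past.

We now describe the general framework. Let $\mathcal Q=\{Q_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ is compact and convex with non-empty interior. We write $\mathbb E_\theta$ for expectation under $Q_\theta$ or $Q_\theta^n$.

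**Assumption A.** For all $\theta$ in an open set $\Omega\supset\Theta$, we have $Q_\theta=E_\theta\cdot P_\theta$ as in (1), and $P_\theta$ has a density $p_\theta$. The functions $\log E_\theta(x)$ and $\log p_\theta(x)$ are $C^3$ in $\theta$, with derivatives of orders $0$ to $3$ bounded on $\Omega\times\mathcal X$. The map $\theta\mapsto Q_\theta$ is injective, with non-singular Fisher information $I_\theta$.

Put $q_\theta=E_\theta p_\theta$. Its score splits as $s_\theta=a_\theta+b_\theta$, where $a_\theta=\nabla\log E_\theta$ and $b_\theta=\nabla\log p_\theta$. Define
$$J_\theta=-\mathbb E_\theta[\nabla^2\log E_\theta],\quad H_\theta=-\mathbb E_\theta[\nabla^2\log p_\theta],\quad K_\theta=\mathbb E_\theta[a_\theta b_\theta^\top],\quad V_\theta=\mathbb E_\theta[b_\theta b_\theta^\top].$$
We drop the subscript when $\theta$ is fixed.

**Lemma 1.** *Under Assumption A, $\mathbb E_\theta[a]=\mathbb E_\theta[b]=0$, the matrix $K$ is symmetric positive semidefinite, and*
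$$I=J+H,\qquad J=\mathbb E_\theta[aa^\top]+K,\qquad H=V+K.$$
*Moreover, $Jv=0$ if and only if $v^\top a=0$ $\nu$-a.e., and $Hv=0$ if and only if $v^\top b=0$ $\nu$-a.e.*

Hence the eigenvalues $\gamma_1(\theta),\dots,\gamma_k(\theta)$ of $I_\theta^{-1}J_\theta$ lie in $[0,1]$. An eigenvalue $0$ is a direction in which the optimal bet does not move. An eigenvalue $1$ is a direction in which the projection does not move. For the exact constant we use coordinates adapted to the latter directions.

**Assumption B.** We have $\theta=(\eta,u)\in\mathbb R^m\times\mathbb R^r$, where $p_\theta$ depends only on $\eta$, different $\eta$ give different $P_\theta$, and $H_\theta$ has rank $m$ on $\Omega$.

Thus $r=\sum_j\lfloor\gamma_j\rfloor$. By the constant rank theorem, such coordinates exist locally wherever this number is constant. Under Assumption B, we identify $b$ with its first $m$ coordinates and $H,K,V$ with their upper-left $m\times m$ blocks, since all other entries vanish. Then $H$ and $V$ are invertible.

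## 3 REGROW optimal e-variables for repeated observations

Under Assumptions A and B, define
$$w(\theta)=\sqrt{\frac{\det I_\theta}{\det H_\theta}}\;e^{-\frac12\operatorname{tr}(H_\theta^{-1}K_\theta)},\qquad W=\sup_\eta\int_{\{u:(\eta,u)\in\Theta\}}w(\eta,u)\,du.\tag{3}$$
If $r=0$, this means $W=\max_\Theta w$. If $m=0$, then $w=\sqrt{\det I}$.

**Theorem 1.** *Let Assumption A hold.*

*(a) For mixtures,*
$$R_n^{\rm mix}\ \ge\ \frac12\max_{\theta\in\Theta}\sum_j\lceil\gamma_j(\theta)\rceil\,\log n+o(\log n),$$
*with equality if $J_\theta$ has constant rank on $\Omega$.*

*(b) For betting strategies,*
$$R_n^{\rm bet}=\frac12\max_{\theta\in\Theta}\sum_j\gamma_j(\theta)\,\log n+o(\log n).$$
*This is attained by betting $E_{\hat\theta}$, where $\hat\theta$ is the current maximum likelihood estimate.*

*(c) If Assumption B also holds, then*
$$R_n^{\rm iid}=\frac r2\log\frac n{2\pi e}+\log W+o(1).$$
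*Moreover, a single e-process for the i.i.d. null has regret at most $\frac r2\log n+2\log\log n+O(1)$ at every time $n\ge2$.*

*Proof sketch for (c).* Let $\bar b_\theta=\frac1n\sum_t b_\theta(X_t)$, and let $\Theta_n$ be the closed $n^{-2/5}$-neighbourhood of $\Theta$. Up to normalisation, the optimal e-variable is
$$S_n=\int_{\Theta_n}E_\theta^{\otimes n}\,\kappa_n(\theta)\,w(\theta)\,d\theta,\tag{4}$$
where
$$\kappa_n(\theta)=\Big(\frac n{2\pi}\Big)^{m/2}\sqrt{\det H_\theta}\;e^{-\frac n2\bar b_\theta^\top H_\theta^{-1}\bar b_\theta}\;\mathbf 1\{d(\hat P_n,Q_\theta)\le n^{-1/4}\}.$$
Here $d$ compares the means of a family of bounded functions, specified in Section B of the Supplement. The weight $\kappa_n$ approximates the posterior density of $\eta$ in the model $\{P_\theta\}$. Under the alternative it locates $\eta$, so only $u$ remains to be learned.

It remains to see why this use of the data is free. For $P\in\mathcal P$, the expectation of $E_\theta^{\otimes n}\kappa_n(\theta)$ is the integral of $\kappa_n(\theta)$ against $(E_\theta\cdot P)^n$. This is negligible unless $E_\theta\cdot P$ resembles $Q_\theta$, that is, unless $P$ resembles $P_\theta$. So a given $P$ receives weight only from a small neighbourhood of one $\eta$. A local Gaussian calculation bounds the integral over that neighbourhood by $w+o(1)$, and integrating over $u$ gives $W$. The full proof is in the Supplement. $\square$

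For linear constraints the eigenvalues have a familiar meaning.

**Corollary 1.** *Let $\mathcal P=\{P:\mathbb E_P[g]=0\}$ for a bounded vector-valued $g$, and let Assumption A hold with $E_\theta=1+\alpha_\theta^\top g$. Then $K=0$, and the non-zero $\gamma_j(\theta)$ are the non-zero squared canonical correlations under $Q_\theta$ between the score $s_\theta$ and $g/E_\theta$. If they are all smaller than $1$ and $\theta\mapsto P_\theta$ is injective on $\Omega$, then*
$$\lim_{n\to\infty}R_n^{\rm iid}=\max_{\theta\in\Theta}\ \frac12\sum_j\log\frac1{1-\gamma_j(\theta)}.$$

In Example 1, $I=2/(1-\theta^2)$ and $H=V=4\theta^2/(1-\theta^4)$. Hence $\gamma=(1-\theta^2)/(1+\theta^2)$, which gives the values stated there.

The phenomenon does not depend on discrete data. Test the mean $\mu_0\in(0,1)$ on $[0,1]$ against the Lebesgue densities $q_\theta\propto e^{\theta x}$, with $\theta$ in a compact interval on which the mean differs from $\mu_0$. The optimal bet is interior, non-zero and smooth in $\theta$. The function $(x-\mu_0)/E_\theta(x)$ is increasing and not affine, so $0<\gamma<1$. The map $\theta\mapsto P_\theta$ is injective, because a non-constant exponential is not a rational function. So the REGROW regret is bounded, while every coin-betting strategy has worst-case regret of order at least $\log n$.

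**Remark 1.** If all alternatives share one projection, then $m=0$, and (c) is the Clarke–Barron formula. For a bounded mean, this applies to any segment of alternatives $(1+\alpha(x-\mu_0))\cdot P$ with $P\ne\delta_{\mu_0}$ fixed, such as a Bernoulli family. The one- and two-sided alternatives of Arnold and Clerico (2026) contain such segments, so for them mixtures are optimal up to $O(1)$. Under Assumption B and constant rank of $J$, mixtures attain the optimal coefficient of $\log n$ exactly when no $\gamma_j$ lies in $(0,1)$.

**Remark 2.** The values in Theorem 1 are the same for every null between $\{P_\theta:\theta\in\Omega\}$ and $\{P:\mathbb E_P[E_\theta]\le1\text{ for all }\theta\in\Omega\}$. Thus validity under the full nonparametric null costs only $o(1)$ more than validity under the projections alone.

The proofs also identify the worst-case alternatives. For betting, they lie near a point where $\sum_j\gamma_j$ is largest. For general e-variables, the least favourable prior concentrates near one set $\{\theta:P_\theta=P\}$, along which it has density proportional to $w$. When $K=0$,
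$$w=\sqrt{\det I_{uu}}\ \prod_{\gamma_j<1}(1-\gamma_j)^{-1/2}.$$
This is Jeffreys' density on that set, inflated where further directions come close to leaving the projection unchanged.

The same principle holds without smoothness. Call a subset of $L^2(\nu)$ *doubling* if there is $D$ such that, for every $\delta$, each of its subsets of diameter at most $2\delta$ splits into $D$ sets of diameter at most $\delta$. Every subset of a finite-dimensional space is doubling. Write $q$ and $p_Q$ for the densities of $Q$ and $P_Q$. Let $N_n$ be the largest size of a subset of $\mathcal Q$ whose distinct members satisfy
$$\|q-q'\|>n^{-1/2}\qquad\text{and}\qquad\|p_Q-p_{Q'}\|\le n^{-1/2}.$$
So $N_n$ counts alternatives that $n$ observations can separate, although they cannot separate their projections.

**Theorem 2.** *Let (1) hold, with all $E_Q$ and $p_Q$ taking values in $[1/L,L]$ for some $L$. Suppose that $\mathbb E_{P_{Q'}}[E_Q]=1$ for all $Q,Q'\in\mathcal Q$, as is the case for linear equality constraints. If $\{q:Q\in\mathcal Q\}$ and $\{p_Q:Q\in\mathcal Q\}$ are doubling with constant $D$, then for every $n$*
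$$|R_n^{\rm iid}-\log N_n|\le C(L,D).$$

For instance, remove the separation in Example 1 by taking $\theta\in(0,\theta_2]$. Since $\|q_\theta-q_{\theta'}\|\asymp|\theta-\theta'|$ and $\|p_\theta-p_{\theta'}\|\asymp|\theta^2-\theta'^2|$, we get $N_n\asymp n^{1/4}$. Therefore
$$R_n^{\rm iid}=\tfrac14\log n+O(1),\qquad\text{whereas}\qquad R_n^{\rm bet}\sim\tfrac12\log n.$$
The second claim follows from Theorem 1(b) with $\theta_1\downarrow0$ and the universal portfolio bound.

## 4 Discussion

We have extended the Clarke–Barron theorem to composite nulls that need not be dominated. The comparison of the three classes shows what each one pays for. A mixture pays for every direction in which the optimal bet changes. A betting strategy pays for estimating that bet from the past. A general e-variable pays only for the directions that leave the projection unchanged. The gap between the last two is not the cost of optional stopping, since an e-process recovers all of it up to $O(\log\log n)$. For linear constraints, it is the cost of remaining valid when only conditional means are constrained.

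Our results have three limitations. First, the alternatives are finite-dimensional and have bounded log-densities. In particular, the infinite-dimensional fixed-mean alternative of Arnold and Clerico (2026) is covered only through lower bounds from its subfamilies. Second, (1) fails for many non-convex nulls, and then the oracle itself changes with $n$. Third, we identify the normalising constant of (4) only up to $o(1)$, so its use at a given sample size requires a numerical upper bound. Simple finite-sample versions of (4) would be of practical interest.

---

# Supplementary Material

## A Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* By (1), $F(\theta,\theta')=\int E_\theta p_{\theta'}\,d\nu$ is at most $1$, with equality on the diagonal. Its two gradients therefore vanish there, which gives $\mathbb E_\theta[a]=\mathbb E_\theta[b]=0$. Differentiating these identities in $\theta$ gives
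$$J=\mathbb E_\theta[as^\top],\qquad H=\mathbb E_\theta[bs^\top].$$
Thus $K=J-\mathbb E_\theta[aa^\top]$ is minus the Hessian of $F(\cdot,\theta)$ at its maximum, so it is symmetric and positive semidefinite. The three identities follow.

If $Jv=0$, then $\mathbb E_\theta[(v^\top a)^2]\le v^\top Jv=0$. The converse follows from $J=\mathbb E_\theta[as^\top]$ and symmetry. The argument for $H$ is the same. $\square$

*Proof of Corollary 1.* Put $Y=g/E_\theta$. The coordinates of $a$ lie in the span of those of $Y$. Differentiating $\int gp_\theta\,d\nu=0$ gives $\mathbb E_\theta[Yb^\top]=0$. So $K=0$, and $a$ is the orthogonal projection of $s$ onto that span in $L^2(Q_\theta)$. The eigenvalues of $I^{-1}J=I^{-1}\mathbb E_\theta[aa^\top]$ are therefore the squared canonical correlations. Under the final hypotheses, Assumption B holds with $r=0$, and $w=\det(I^{-1}H)^{-1/2}=\prod_j(1-\gamma_j)^{-1/2}$. Now apply Theorem 1(c). $\square$

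## B Local expansions

Fix a compact convex neighbourhood $\Theta^+\subset\Omega$ of $\Theta$. An injective $C^1$ immersion is bi-Lipschitz on compact sets, and our densities are bounded. Hence, on $\Theta^+$,
$$\mathrm{KL}(Q_\theta\|Q_{\theta'})\ge c|\theta-\theta'|^2,\qquad\text{and under Assumption B}\qquad\|p_\theta-p_{\theta'}\|\ge c|\eta-\eta'|.\tag{5}$$

Let $\mathcal F$ consist of the following functions, for all $\theta,\theta'\in\Theta^+$:

- the first and second partial derivatives of $\log E_\theta$ and $\log p_\theta$;
- the products of two such first derivatives;
- the ratios $p_{\theta'}/E_\theta$ and $(\partial_iE_{\theta'})/p_\theta$.

Put $d(P,Q)=\sup_{f\in\mathcal F}|\mathbb E_P[f]-\mathbb E_Q[f]|$. The members of $\mathcal F$ are uniformly bounded, and Lipschitz in their indices uniformly in $x$.

Let $\tau_n=n^{-1/2}\log n$ and $\mathcal T_\theta=\{d(\hat P_n,Q_\theta)\le\tau_n\}$. Hoeffding's inequality and a union bound over a grid of mesh $1/n$ show that $Q_\theta^n(\mathcal T_\theta^c)$ is *negligible*, meaning smaller than every power of $1/n$, uniformly in $\theta$. Random variables of size $O(n)$ thus contribute $o(1)$ to expectations outside $\mathcal T_\theta$.

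Fix $\theta\in\Theta$. Let $Z_a=n^{-1/2}\sum_ta_\theta(X_t)$, define $Z_b$ likewise, and put $Z_s=Z_a+Z_b$. On $\mathcal T_\theta$ these are $O(\log n)$. For $\theta'=\theta+h/\sqrt n$ with $|h|\le n^{1/10}$, Taylor's theorem gives on $\mathcal T_\theta$
$$\begin{aligned}
\log(E_{\theta'}^{\otimes n}/E_\theta^{\otimes n})&=h^\top Z_a-\tfrac12h^\top Jh+O(n^{-1/5}),\\
\log(p_{\theta'}^{\otimes n}/p_\theta^{\otimes n})&=h^\top Z_b-\tfrac12h^\top Hh+O(n^{-1/5}),\\
\sqrt n\,\bar b_{\theta'}&=Z_b-Hh+O(n^{-3/10}).
\end{aligned}\tag{6}$$
For the remaining $\theta'\in\Theta^+$, integrate the score along the segment from $\theta$ and use (5). On $\mathcal T_\theta$ this gives
$$\log(q_{\theta'}^{\otimes n}/q_\theta^{\otimes n})\le C|h|\log n-c|h|^2\le-c|h|^2/2.\tag{7}$$
All these bounds are uniform in $\theta\in\Theta$.

Let $\hat\theta_n$ be a measurable maximiser of the likelihood over $\Theta^+$. By (6) and (7), $\sqrt n(\hat\theta_n-\theta)=I^{-1}Z_s+o(1)$ on $\mathcal T_\theta$. Consequently, uniformly on $\Theta$,
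$$n\,\mathbb E_\theta[(\hat\theta_n-\theta)(\hat\theta_n-\theta)^\top]=I_\theta^{-1}+o(1).\tag{8}$$
Finally, Lemma 1 gives
$$\mathbb E_\theta[\log(E_\theta/E_{\theta'})]=\tfrac12(\theta'-\theta)^\top J_\theta(\theta'-\theta)+O(|\theta'-\theta|^3).\tag{9}$$

## C Proof of Theorem 1

### Proof of (a)

Let $k_0=\max_\Theta\operatorname{rank}J_\theta=\max_\Theta\sum_j\lceil\gamma_j\rceil$. Rank is lower semicontinuous, so the maximum is attained at an interior point $\theta_0$. Let $\mathcal L$ be the range of $J_{\theta_0}$, and put
$$\xi(\theta)=\int E_\theta\,\nabla E_{\theta_0}\,d\nu.$$
The derivative of $\xi$ at $\theta_0$ is a Gram matrix, which is positive definite on $\mathcal L$ by Lemma 1. Hence $\xi$ is bi-Lipschitz on a small disc in $\theta_0+\mathcal L$. For any fixed $C_0$, we can therefore choose $N\asymp\tau_n^{-k_0}$ points $\theta_j\in\Theta$ whose images under $\xi$ are more than $2C_0\tau_n$ apart.

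Let $e\in\mathcal E(\mathcal P)$ and $z_j=\mathbb E_{P_{\theta_j}}[e]\le1$. Then
$$\mathbb E_{\theta_j}\big[\mathbf 1_{\mathcal T_{\theta_j}}\,e^{\otimes n}/E_{\theta_j}^{\otimes n}\big]=(e\cdot P_{\theta_j})^n(\mathcal T_{\theta_j})\le1.\tag{10}$$
By Hoeffding's inequality, this is negligible unless $z_j\ge1-\tau_n$ and $d(e\cdot P_{\theta_j}/z_j,Q_{\theta_j})\le2\tau_n$. In that case the test functions $(\partial_iE_{\theta_0})/p_{\theta_j}$ give
$$\Big|\int e\,\nabla E_{\theta_0}\,d\nu-\xi(\theta_j)\Big|\le C_0\tau_n,$$
for a constant $C_0$ independent of $e$. This can hold for at most one $j$. So for large $n$, the sum of (10) over $j$ is at most $2$ for every $e$.

The same bound follows for any mixture $M\in\mathcal E_n^{\rm mix}$. Hence, for some $j$, the ratio $Y=M/E_{\theta_j}^{\otimes n}$ satisfies $\mathbb E_{\theta_j}[Y\mathbf 1_{\mathcal T_{\theta_j}}]\le2/N$. It also satisfies $\mathbb E_{\theta_j}[Y]\le1$. Use $\log Y\le NY-\log N$ on $\mathcal T_{\theta_j}$ and $\log Y\le Y$ elsewhere. This gives $\mathbb E_{\theta_j}[\log Y]\le3-\log N+o(1)$, so
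$$R_n^{\rm mix}\ge\tfrac{k_0}2\log n-O(\log\log n).$$

Now suppose that the rank is constant, and take any $\theta_0\in\Theta$. Near $\theta_0$, the projection of $\xi$ onto $\mathcal L$ is a submersion. The kernel of its derivative contains $\ker J_\theta$ and has the same dimension, so the two coincide. Complete this submersion to a local coordinate system. By Lemma 1, $E_\theta\in L^2(\nu)$ then depends only on the first $k_0$ coordinates.

Take a grid of mesh $n^{-1/2}$ in those coordinates, in each of finitely many charts covering $\Theta$. By (9), for each $\theta$ one of the resulting $O(n^{k_0/2})$ e-variables loses $O(1/n)$ per round. Their uniform mixture has regret at most $\frac{k_0}2\log n+O(1)$. $\square$

### Proof of (b)

Take $e_{t+1}=E_{\hat\theta_t}$, with $\hat\theta_0\in\Theta$ arbitrary. By (8) and (9), the expected loss in round $t+1$ is $(\operatorname{tr}(I_\theta^{-1}J_\theta)+o(1))/(2t)$, uniformly on $\Theta$. Summing gives the upper bound.

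For the lower bound, fix an interior point $\theta_0$. Let $\pi$ be a smooth prior with finite Fisher information matrix $I_\pi$, supported in a ball of radius $\delta$ around $\theta_0$ inside $\Theta$. Given $X_1,\dots,X_t$, let $\bar\theta$ be the posterior mean, $v\le4\delta^2$ the posterior mean of $|\theta-\bar\theta|^2$, and $\bar Q$ the predictive law.

Expanding $q_\theta$ around $\bar\theta$ shows that the density of $\bar Q$ is uniformly within $Cv$ of $q_{\bar\theta}$. Every $e\in\mathcal E(\mathcal P)$ satisfies $\mathbb E_{\bar\theta}[e/E_{\bar\theta}]\le1$. Hence (2) gives
$$\mathbb E_{\bar Q}[\log(e/E_{\bar\theta})]\le\mathrm{KL}(\bar Q\|Q_{\bar\theta})\le Cv^2.$$
Let $\Sigma_t=\mathbb E[(\theta-\bar\theta)(\theta-\bar\theta)^\top]$ under the joint law of the parameter and the data. By the last display and (9), the Bayes loss of any strategy in round $t+1$ is at least
$$\tfrac12\operatorname{tr}(J_{\theta_0}\Sigma_t)-C\delta\operatorname{tr}\Sigma_t .$$

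The posterior mean minimises squared error, so (8) gives $\operatorname{tr}\Sigma_t\le C/t$, with $C$ independent of $\pi$. The inequality of Van Trees (1968) states that
$$\Sigma_t\succeq\Big(t\int I_\theta\,d\pi+I_\pi\Big)^{-1}.$$
The loss in round $t+1$ is therefore at least $(\operatorname{tr}(I_{\theta_0}^{-1}J_{\theta_0})-C\delta-o(1))/(2t)$. Sum over $t$, divide by $\log n$, and let $n\to\infty$ and then $\delta\to0$. Taking the supremum over $\theta_0$ concludes the proof. $\square$

### Proof of (c)

**Step 1: the lower bound.** Let $U\subset U'$ be concentric balls in $\mathbb R^m$ with different radii, contained in the projection of $\Theta^+$. Suppose that $\Theta_U=\{\theta\in\Theta:\eta\in U\}$ has positive volume. (If $m=0$, take $\Theta_U=\Theta$ and $\operatorname{vol}U'=1$.)

Let $\pi$ have density proportional to $w$ on $\Theta_U$. Put $\bar q=\int q_\theta^{\otimes n}\,d\pi$, and let $\bar p$ be the average of $p_\theta^{\otimes n}$ over $\eta\in U'$. Applying (2) to these two mixtures gives
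$$R_n^{\rm iid}\ge\int\mathbb E_\theta\Big[\log\frac{\bar p}{p_\theta^{\otimes n}}-\log\frac{\bar q}{q_\theta^{\otimes n}}\Big]\,d\pi(\theta).$$
Restrict the integral defining $\bar p$ to $|h|\le n^{1/10}$, and extend the one defining $\bar q$ to $\Theta^+$. By (6), (7) and Gaussian integration, on $\mathcal T_\theta$ we have
$$\log\frac{\bar p}{p_\theta^{\otimes n}}\ge\frac m2\log\frac{2\pi}n-\log\big(\sqrt{\det H}\,\operatorname{vol}U'\big)+\frac12Z_b^\top H^{-1}Z_b-o(1),$$
$$\log\frac{\bar q}{q_\theta^{\otimes n}}\le\frac k2\log\frac{2\pi}n+\log\frac{w(\theta)}{\sqrt{\det I}\,\int_{\Theta_U}w}+\frac12Z_s^\top I^{-1}Z_s+o(1).$$
Since $V=H-K$,
$$\mathbb E_\theta\big[Z_s^\top I^{-1}Z_s-Z_b^\top H^{-1}Z_b\big]=k-\operatorname{tr}(H^{-1}V)=r+\operatorname{tr}(H^{-1}K).\tag{11}$$
With the definition (3) of $w$, this yields
$$R_n^{\rm iid}\ge\frac r2\log\frac n{2\pi e}+\log\frac{\int_{\Theta_U}w}{\operatorname{vol}U'}-o(1).$$

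Let $W(\eta)$ denote the integral in (3). Shrink $U'$ to $U$, and then $U$ to a Lebesgue point of $W(\cdot)$. The ratio above can thus be brought arbitrarily close to the essential supremum of $W(\cdot)$.

This essential supremum equals $W$. Indeed, contract any slice $\{\theta\in\Theta:\eta=\eta_0\}$ slightly towards an interior point of $\Theta$. By convexity, all small translates of the contracted slice lie in $\Theta$. Since $w$ is continuous, for every $\varepsilon>0$ we get $W(\eta)\ge W(\eta_0)-\varepsilon$ on a non-empty open set.

**Step 2: the growth of $S_n$.** Fix $\theta\in\Theta$ and restrict (4) to $\theta'=\theta+h/\sqrt n$ with $|h|\le n^{1/10}$. On $\mathcal T_\theta$ we have $d(\hat P_n,Q_{\theta'})\le\tau_n+Cn^{-2/5}$, so for large $n$ the indicator in $\kappa_n(\theta')$ equals $1$. By (6),
$$\log\frac{E_{\theta'}^{\otimes n}}{E_\theta^{\otimes n}}-\frac n2\bar b_{\theta'}^\top H_{\theta'}^{-1}\bar b_{\theta'}=h^\top Z_s-\frac12h^\top Ih-\frac12Z_b^\top H^{-1}Z_b+o(1).$$
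Integrating over $h$ and inserting (3), we get on $\mathcal T_\theta$
$$\log\frac{S_n}{E_\theta^{\otimes n}}\ge\frac r2\log\frac{2\pi}n-\frac12\operatorname{tr}(H^{-1}K)+\frac12Z_s^\top I^{-1}Z_s-\frac12Z_b^\top H^{-1}Z_b-o(1).$$
Adding $1/n$ to $S_n$ makes the logarithm on the left at least $-Cn$ everywhere. So (11) gives, uniformly on $\Theta$,
$$n\,\mathrm{GRO}(Q_\theta)-\mathbb E_\theta[\log(S_n+1/n)]\le\frac r2\log\frac n{2\pi e}+o(1).\tag{12}$$

Let $W_n=\sup_{P\in\mathcal P}\mathbb E_{P^n}[S_n]$. Then $(S_n+1/n)/(W_n+1/n)$ belongs to $\mathcal E_n^{\rm iid}$. The upper bound follows once we show that
$$\limsup_n W_n\le W.\tag{13}$$
If $m=0$ this is immediate, because $\kappa_n\le1$. We assume $m\ge1$ in Steps 3 and 4.

**Step 3: localisation under the null.** For $P\in\mathcal P$, define
$$\psi(\theta)=\log\mathbb E_P[E_\theta]\le0,\qquad \tilde P_\theta=e^{-\psi(\theta)}E_\theta\cdot P,\qquad\beta(\theta)=\mathbb E_{\tilde P_\theta}[b_\theta].$$
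Then
$$\mathbb E_{P^n}[S_n]=\int_{\Theta_n}e^{n\psi(\theta)}\,\mathbb E_{\tilde P_\theta^n}[\kappa_n(\theta)]\,w(\theta)\,d\theta.\tag{14}$$
Put $\varepsilon_n=n^{-1/4}$. Call $\theta\in\Theta_n$ *active* if $\psi(\theta)\ge-\varepsilon_n$ and $d(\tilde P_\theta,Q_\theta)\le2\varepsilon_n$. If the second condition fails, apply Hoeffding's inequality to one $f\in\mathcal F$ that witnesses the failure. It follows that inactive points contribute at most $Cn^{m/2}e^{-c\sqrt n}$ to (14). Here and below, constants do not depend on $P$.

For active $\theta$, the test functions $p_{\theta''}/E_\theta$ give
$$\Big|\mathbb E_P[p_{\theta''}]-\int p_{\theta''}\,p_\theta\,d\nu\Big|\le C\varepsilon_n\qquad\text{for all }\theta''\in\Theta^+.$$
Apply this to two active points $\theta,\theta'$, with $\theta''=\theta$ and with $\theta''=\theta'$. Subtraction gives $\|p_\theta-p_{\theta'}\|^2\le C\varepsilon_n$. By (5), the $\eta$-coordinates of any two active points are within $\delta_n=C\sqrt{\varepsilon_n}$ of each other.

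Fix $u$ such that some $(\eta_1,u)$ is active, and evaluate $H,K,V$ at that point. Let $a^\eta$ denote the first $m$ coordinates of $a$. Differentiation gives
$$\nabla_\eta^2\psi=\mathbb E_{\tilde P_\theta}[\nabla_\eta^2\log E_\theta]+\operatorname{Cov}_{\tilde P_\theta}(a^\eta),\qquad\nabla_\eta\beta=\mathbb E_{\tilde P_\theta}[\nabla_\eta^2\log p_\theta]+\operatorname{Cov}_{\tilde P_\theta}(b,a^\eta).$$
At the active point, $\tilde P_\theta$ may be replaced by $Q_\theta$ with error $O(\varepsilon_n)$. All these moments are Lipschitz in $\theta$, uniformly in $P$. By Lemma 1, on the ball $|\eta-\eta_1|\le\delta_n$ we therefore have
$$\nabla_\eta^2\psi=-K+O(\delta_n),\qquad\nabla_\eta\beta=-V+O(\delta_n),\qquad\operatorname{Cov}_{\tilde P_\theta}(b)=V+O(\delta_n).\tag{15}$$

Also $\beta(\eta_1,u)=O(\varepsilon_n)$. So for large $n$, the map $\eta\mapsto\eta+V^{-1}\beta(\eta,u)$ is a contraction of this ball into itself. Its fixed point $\eta_0$ is a zero of $\beta(\cdot,u)$ and lies within $O(\varepsilon_n)$ of $\eta_1$.

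Write $\eta=\eta_0+h/\sqrt n$ and $Z=\sqrt n\,\bar b_\theta$. Under $\tilde P_\theta^n$, the mean of $Z$ is $-Vh+O(\delta_n|h|)$. Split according to whether $|Z-\mathbb EZ|\le|\mathbb EZ|/2$. Hoeffding's inequality then gives
$$\mathbb E_{\tilde P_\theta^n}\big[e^{-\frac12Z^\top H_\theta^{-1}Z}\big]\le Ce^{-c|h|^2}.\tag{16}$$
Let $\Gamma_n(u)$ be the integral of the integrand in (14) over those $\eta$ for which $(\eta,u)$ is active. By (16), $\Gamma_n(u)\le C$.

**Step 4: the constant.** Take any sequence of sample sizes tending to infinity, with a null $P$ for each. It suffices to prove the bound in (13) along a subsequence. We may assume that active points exist, and that their $\eta$-coordinates converge to some $\eta_*$. We claim that for every $u$,
$$\limsup_n\Gamma_n(u)\le w(\eta_*,u)\,\mathbf 1\{(\eta_*,u)\in\Theta\}.\tag{17}$$
The functions $\Gamma_n$ are uniformly bounded and supported in a fixed bounded set. So (17) and the reverse Fatou lemma imply (13).

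If $(\eta_*,u)\notin\Theta$, then eventually no point with this $u$ is active. Otherwise, take any subsequence along which such active points exist. From now on, evaluate $H,K,V,w$ at $(\eta_*,u)$.

For fixed $h$, (15) and the central limit theorem for bounded triangular arrays show that $Z$ converges in law to $N(-Vh,V)$. The left side of (16) thus converges to
$$\sqrt{\frac{\det H}{\det(H+V)}}\ \exp\Big(-\frac12h^\top V(H+V)^{-1}Vh\Big).\tag{18}$$

Next, (15) gives scalars $v_n\le0$ and vectors $g_n$ such that, locally uniformly in $h$,
$$0\ge n\psi(\eta_0+h/\sqrt n,u)=v_n+g_n^\top h-\tfrac12h^\top Kh+o(1).$$
Choosing $h$ of length $\rho$ in the direction of $g_n$ shows that $|g_n|\le|v_n|/\rho+C\rho+o(1)$ for each fixed $\rho>0$. There are two cases along a further subsequence.

- If $v_n\to-\infty$, take $\rho=2|h|+1$. Then $n\psi\to-\infty$ for each $h$, so $\Gamma_n(u)\to0$ by (16) and dominated convergence.
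- If $v_n$ is bounded, so is $g_n$. We may then assume that $n\psi$ converges to a quadratic polynomial in $h$ that is non-positive everywhere and has Hessian $-K$.

In the second case, add the exponent in (18). The sum is a non-positive quadratic polynomial, and minus its Hessian is
$$K+V(H+V)^{-1}V=H(H+V)^{-1}H.$$
This identity follows from $K=H-V$ and $V-V(H+V)^{-1}V=H-H(H+V)^{-1}H$. The exponential of the polynomial therefore has integral at most $(2\pi)^{m/2}\sqrt{\det(H+V)}/\det H$. By (16) and dominated convergence,
$$\limsup_n\Gamma_n(u)\le w\cdot\sqrt{\det H}\cdot\sqrt{\frac{\det H}{\det(H+V)}}\cdot\frac{\sqrt{\det(H+V)}}{\det H}=w.$$
This proves (17), and with it the formula for $R_n^{\rm iid}$.

**Step 5: the e-process.** Let $\sigma$ be a finite stopping time and let $N$ be large. Changing measure on each event $\{\sigma=n\}$ gives
$$\mathbb E_{P^\infty}\big[S_\sigma\mathbf 1\{N\le\sigma<2N\}\big]\le\int_{\Theta_N}e^{N\psi(\theta)}\,\mathbb E_{\tilde P_\theta^\infty}\Big[\max_{N\le n<2N}\kappa_n(\theta)\Big]\,w(\theta)\,d\theta.$$
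Define active points using $\varepsilon_N$. By a union bound over $n$, the inactive ones remain negligible. For the active ones, Hoeffding's maximal inequality bounds the inner expectation by $CN^{m/2}e^{-cN|\beta(\theta)|^2}$. As in Step 3, the integral is at most $C$, uniformly in $P$ and $N$. For $m=0$ this bound is immediate.

Sum over $N=2^j$, and take $n_0$ a large power of two and $c$ small. The process
$$\tfrac12+c\,\mathbf 1\{n\ge n_0\}\,S_n/\log^2n$$
then has expectation at most $1$ at every finite stopping time, under every $P^\infty$ with $P\in\mathcal P$. For $n\ge n_0$ it is at least $c(S_n+1/n)/\log^2n$, so (12) gives the stated regret. $\square$

## D Proof of Theorem 2

Constants in this section depend only on $L$ and $D$.

**Lower bound.** Take $N_n$ alternatives as in the definition, and let $p_0$ be the density of one of their projections. For each such $Q$, the inequality $\log y\le y-1$ and the identity $\int E_Q(p_Q-p_0)\,d\nu=0$ give
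$$\mathbb E_Q[\log(p_Q/p_0)]\le\int E_Q\,\frac{(p_Q-p_0)^2}{p_0}\,d\nu\le\frac{L^2}n.$$
Let $\bar Q$ be the uniform mixture of the laws $Q^n$. Apply (2) to $\bar Q$ and the law with density $p_0^{\otimes n}$. It follows that $R_n^{\rm iid}+L^2$ is at least the average of $\mathrm{KL}(Q^n\|\bar Q)$.

Following Haussler and Opper (1997), use $\log\sum_i y_i\le2\log\sum_i\sqrt{y_i}$ and Jensen's inequality to obtain
$$\mathrm{KL}(Q^n\|\bar Q)\ge\log N_n-2\log\sum_{Q'}\Big(\int\sqrt{qq'}\,d\nu\Big)^n\ge\log N_n-2\log\sum_{Q'}e^{-cn\|q-q'\|^2}.$$
At most $D^{j+1}$ of the $q'$ lie within $2^jn^{-1/2}$ of $q$. So the last sum is bounded.

**Upper bound.** We use multiscale pairwise tests, in the manner of Le Cam (1973) and Birgé (1983), applied to the projections. Let $\mathcal G\subset\mathcal Q$ be maximal subject to its densities being more than $n^{-1/2}$ apart. It is finite by doubling.

For $j\ge0$, put $\delta_j=2^jn^{-1/2}$. Let $\mathcal N_j$ be a maximal subset of $\{p_G:G\in\mathcal G\}$ whose points are more than $\delta_j/8$ apart. For each $G\in\mathcal G$, choose $p_{G,j}\in\mathcal N_j$ within $\delta_j/8$ of $p_G$. The *tests of $G$ at level $j$* are the functions
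$$\varphi=p-p'-\tfrac12\big(\|p\|^2-\|p'\|^2\big),\qquad p=p_{G,j},\quad p'\in\mathcal N_j,\quad\delta_j/2\le\|p-p'\|\le3\delta_j.$$
There are at most $C$ of them, and none for large $j$. Each satisfies $\sup|\varphi|\le C$, $\|\varphi\|\le C\delta_j$, and
$$\mathbb E_G[\varphi/E_G]=\int\varphi\,p_G\,d\nu=\tfrac12\|p-p'\|^2+\int(p-p')(p_G-p)\,d\nu\ge\delta_j^2/16.$$

Fix a small constant $\lambda>0$ such that $|\lambda\varphi/E_G|\le1/2$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we can choose $\lambda$ and $c_0>0$ so that $\log(1+\lambda\varphi/E_G)$ has $G$-mean at least $2c_0\delta_j^2$. Its variance is at most $C\delta_j^2$.

Say that $G$ *passes level $j$* if all its tests at that level satisfy
$$(1+\lambda\varphi/E_G)^{\otimes n}\ge\exp(c_04^j).$$
Let $T_G$ be the least $j\ge0$ such that $G$ passes all levels from $j$ onwards. Chebyshev's inequality gives $G^n(T_G>j)\le C4^{-j}$, so $\mathbb E_{G^n}[T_G^2]\le C$. Define
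$$S=\sum_{G\in\mathcal G}E_G^{\otimes n}\,(2D)^{-T_G}.$$

*Growth of $S$.* Given $Q\in\mathcal Q$, choose $G\in\mathcal G$ whose density is within $n^{-1/2}$ of $q$. Then $\mathrm{KL}(Q\|G)\le\chi^2(Q\|G)\le L^2/n$. By (2),
$$\mathbb E_Q[\log(E_Q/E_G)]\le\mathrm{KL}(Q\|P_G)-\mathbb E_Q[\log E_G]=\mathrm{KL}(Q\|G).$$
By Cauchy–Schwarz, $(\mathbb E_{Q^n}[T_G])^2\le(1+L^2/n)^n\,\mathbb E_{G^n}[T_G^2]\le C$. Hence
$$\mathbb E_{Q^n}[\log S]\ge n\,\mathrm{GRO}(Q)-C.$$

*Expectation of $S$ under the null.* Fix $P\in\mathcal P$. Let $t_G$ be the least $j\ge0$ such that all tests of $G$ at levels $j$ and above have $\mathbb E_P[\varphi]>0$.

If $t_G\ge1$, some test at level $t_G-1$ has $\mathbb E_P[\varphi]\le0$. Then $E_G+\lambda\varphi$ is non-negative and has $P$-mean at most $1$. If $G$ passes that level, then
$$E_G^{\otimes n}\le\exp(-c_04^{t_G-1})\,(E_G+\lambda\varphi)^{\otimes n}.$$
If it fails, then $T_G\ge t_G$. Combining the two cases gives
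$$\mathbb E_{P^n}\big[E_G^{\otimes n}(2D)^{-T_G}\big]\le C\,(2D)^{-t_G},$$
and this bound is trivial when $t_G=0$.

Finally, the set $\{p_G:t_G\le j\}$ has diameter at most $\delta_j$. Otherwise it would contain $p_G,p_{G'}$ at a distance in $(\delta_i,2\delta_i]$ for some $i\ge j$. The points $p_{G,i}$ and $p_{G',i}$ would then be at a distance in $[3\delta_i/4,9\delta_i/4]$. They would define a level-$i$ test $\varphi$ of $G$ such that $-\varphi$ is a level-$i$ test of $G'$. These cannot both have positive $P$-mean.

By doubling and the definition of $N_n$, at most $D^jN_n$ members of $\mathcal G$ have $t_G\le j$. Therefore
$$\mathbb E_{P^n}[S]\le C\sum_{j\ge0}D^jN_n\,(2D)^{-j}=2CN_n.$$
So $S/(2CN_n)$ belongs to $\mathcal E_n^{\rm iid}$, and its regret is at most $\log N_n$ plus a constant. $\square$
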